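\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Stone}{\mathit{Stone}}
\newcommand{\Self}{\mathit{SelfStone}}
\newcommand{\negp}{\overline p}
\newcommand{\negr}{\overline r}
\newcommand{\negx}{\overline x}
\newcommand{\redst}{\mathsf{red}}
\newcommand{\whitest}{\mathsf{white}}

\title{Short Lemmas in Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Stone tautologies have polynomial size pool refutations whose lemmas have two literals. We ask whether short lemmas are enough whenever resolution has a narrow refutation. For the Stone tautologies with at least four stones, they are enough even in regRTI: we give linear size refutations with lemmas of at most four literals. In general they are not enough. We construct formulas in $n$ variables that have constant width resolution refutations, but whose pool and regWRTL refutations have size $2^{\Omega(n^{1/10})}$ if they use no new variables and no lemma of more than $\frac1{100}\log n$ literals. For pool resolution with unrestricted degenerate inferences, as defined by Buss and Ko{\l}odziejczyk, we show that this bound on the lemmas is optimal up to a constant factor.
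\end{abstract}

\maketitle

\begin{flushright}
\emph{But, since he omitted to mention the fact,\\ They were all left behind on the beach.}\\
Lewis Carroll, \textsl{The Hunting of the Snark}
\end{flushright}

\section{Introduction}\label{sec:intro}

DPLL proof search with clause learning can simulate resolution when it is allowed to restart~\cite{BKS,PD}; for bounded width resolution, see also~\cite{AFT}. Search without restarts is modeled by pool resolution~\cite{VG,HBPvG} and by the systems regWRTL and regRTI of~\cite{BHJ}. A proof in these systems is a regular tree in which clauses derived earlier may be reused as lemmas. The first candidates for hard formulas were the ones that separate regular from general resolution~\cite{AJPU}. They turned out to be easy. Bonet, Buss and Johannsen~\cite{BBJ} showed this for the guarded graph and guarded pebbling tautologies, and Buss and Ko{\l}odziejczyk~\cite{BK} showed it for the Stone tautologies.

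The regWRTL refutation in~\cite{BK} has a further property. Its only lemmas are the two-literal clauses that the usual resolution refutation also reuses. For these formulas, then, a search that gives up restarts does not have to learn longer clauses. Since solvers prefer to keep short clauses, it is natural to ask whether this is always so. \emph{If a formula has a constant width resolution refutation, how long must the lemmas of a small pool refutation be?}

We prove that in the worst case the answer is $\Theta(\log n)$, where $n$ is the number of variables and pool resolution is defined as in~\cite{BK}. The main result is the lower bound. For a variant of the Stone tautologies, limiting lemmas to a small multiple of $\log n$ literals forces exponential size. This holds in all the systems just named, and it persists when a small polynomial number of restarts is allowed. In these models, restarts therefore give an exponential speedup when only short clauses are learned.

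Exponential lower bounds for proofs with short lemmas were given in~\cite{BHJ,Joh09,BJ,Joh13}. Those bounds do not use regularity, so they hold equally with and without restarts. Urquhart~\cite{Urq} separated regular from general resolution with respect to width, but his bound concerns regular dags, which pool refutations need not be. Li et al.~\cite{Li} proved that restarts help solvers that use certain fixed heuristics. Buss and Thapen~\cite{BT} constructed formulas whose small refutations are highly irregular, and proposed them as candidates for pool lower bounds. We know of no published lower bound for pool resolution, with or without a limit on the lemmas, that makes use of the absence of restarts.

We now give the definitions and state the results. Clauses are sets of literals, the \emph{width} of a clause is its cardinality, and logarithms have base~2.

\begin{defi}
Let $A$ and $B$ be clauses and $x$ a literal, with $\negx\notin A$ and $x\notin B$. A \emph{w-resolution} inference on~$x$ concludes $(A\setminus\{x\})\cup(B\setminus\{\negx\})$. It is a \emph{resolution} inference if $x\in A$ and $\negx\in B$. A \emph{degenerate resolution} inference agrees with resolution if $x\in A$ and $\negx\in B$. Otherwise it concludes a premise in which the variable of~$x$ does not occur (either premise, if both qualify). In each case the variable of $x$ is the \emph{resolution variable}.
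\end{defi}

\begin{defi}[\cite{BHJ,BK}]\label{def:pool}
Consider an ordered binary tree of inferences that ends with the empty clause. Suppose that every leaf is labeled with a member of~$\Gamma$ or with a \emph{lemma}, that is, a clause occurring earlier in the postorder. Suppose also that the tree is \emph{regular}: the resolution variables on each branch are distinct. The tree is a \emph{pool refutation} of~$\Gamma$ if it uses degenerate resolution, and a \emph{regWRTL refutation} if it uses w-resolution. It is a \emph{regRTI refutation} if it uses resolution and every lemma was derived earlier by an \emph{input} subtree, one in which each inference has a leaf as a premise.

The \emph{size} of a refutation is its number of nodes. Its \emph{lemma width} is the largest width of a leaf clause that is not in~$\Gamma$.
\end{defi}

Throughout, resolution variables must be variables of~$\Gamma$. Allowing new variables would be a form of the variable extension method of~\cite{BHJ}.

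\begin{defi}
A refutation with $R-1$ \emph{restarts} is a sequence of $R$ regular trees, the last of which ends with the empty clause. The nodes are ordered tree by tree, and in postorder within each tree. Any clause occurring earlier may be used as a lemma.
\end{defi}

\begin{defi}[\cite{AJPU}]
Let $G$ be a dag on $\{1,\ldots,N\}$ whose edges go from larger to smaller vertices and whose only sink is~$1$. Let the vertices $1,\ldots,N_0$ have two predecessors each, where $N_0\ge1$, and let the others be sources. The variable $p_{i,j}$ says that vertex~$i$ carries stone~$j$, and $r_j$ says that stone~$j$ is red, for $1\le j\le m$. The set $\Stone(G,m)$ consists of:
\begin{itemize}
\item the \emph{vertex clause} $p_{i,1},\ldots,p_{i,m}$ for each vertex~$i$;
\item the clauses $\negp_{i,j},r_j$ for each source~$i$;
\item the \emph{sink clauses} $\negp_{1,j},\negr_j$;
\item the \emph{induction clauses} $\negp_{u,a},\negr_a,\negp_{u',b},\negr_b,\negp_{i,j},r_j$, where $u,u'$ are the predecessors of~$i$ and $j\notin\{a,b\}$.
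\end{itemize}
\end{defi}

Our first theorem shows that short lemmas suffice for the Stone principles even in regRTI. It also improves the size bound $O(N^3m^4)$ of~\cite{BK}, which was proved for $m\ge N$, to a bound linear in the number of clauses.

\begin{thm}\label{thm:stone}
For $m\ge4$, $\Stone(G,m)$ has a regRTI refutation of size $O(Nm^3)$ and lemma width at most~$4$.
\end{thm}

The main theorem shows that this is not true of all formulas with narrow refutations.

\begin{thm}\label{thm:main}
For infinitely many~$n$ there is an explicit set $\Gamma_n$ of clauses of width at most~$32$, in $n$ variables, such that:
\begin{enumerate}
\item[(a)] $\Gamma_n$ has a resolution refutation of size $O(n^{5/2})$ and width $O(1)$.
\item[(b)] Every pool or regWRTL refutation of~$\Gamma_n$ with lemma width at most $\frac1{100}\log n$ has size $2^{\Omega(n^{1/10})}$. This remains true with up to $n^{1/11}$ restarts.
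\end{enumerate}
\end{thm}

Part~(b) applies in particular to regRTI. By part~(a), a restart after every inference permits polynomial size and constant lemma width. The last theorem shows that the logarithm in~(b) is optimal for pool resolution.

\begin{thm}\label{thm:upper}
If $\Gamma$ has a resolution refutation of size~$S$ and width~$w$, then it has a pool refutation, in the sense of Definition~\ref{def:pool}, of size $O(S^4)$ and lemma width at most $w+2\lceil\log S\rceil$.
\end{thm}

So pool resolution, as defined in~\cite{BK}, polynomially simulates resolution. This depends on the definition. In a regWRTL refutation, every clause is falsified by the assignment read off its branch \cite[Theorem~2.4]{BHJ}. Degenerate inferences do not enforce this, and our proof uses that freedom. Theorem~\ref{thm:upper} makes no claim about regWRTL, regRTI, or versions of pool resolution that impose the condition. The lower bound holds whether or not it is imposed.

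Section~\ref{sec:stone} proves Theorem~\ref{thm:stone}. Sections \ref{sec:self} and~\ref{sec:lower} prove the two parts of Theorem~\ref{thm:main}, and Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}.

The idea of the lower bound is as follows. Cut a regular tree at depth~$d$. This leaves at most $2^d$ subtrees, and in each of them some $d$ variables cannot be resolved on. For the Stone principles this is harmless, since the variables $p_{i,j}$ used near the root play no role in deriving lemmas about later vertices. We make it harmful by letting \emph{every} variable serve as the color of a stone. An adversary can then build, from the variables unavailable in a subtree, a chain of implications that no short lemma can span. Each subtree makes only one step of progress against this adversary.

\section{The regRTI refutation of the Stone principles}\label{sec:stone}

We use the skeleton of the regWRTL refutation in~\cite{BK} and the 3-learning method of that paper. The new point is to learn the lemmas for vertex $s{+}1$ in the segment for vertex~$s$. There, all of them can be derived three times without w-resolution.

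Write $\Lambda_{i,j}$ for the clause $\negp_{i,j},r_j$. Vertex~$i$ is \emph{learned} once every $\Lambda_{i,j}$ may be used as a leaf. The sources are learned from the start. The next lemma is a small variant of the derivations in \cite[Section~2]{BK}.

\begin{lem}\label{lem:step}
Let $t\le N_0$, let $c$ be a stone, and let $F$ be a set of stones with $c\notin F$. Designate each predecessor of~$t$ as either \emph{free} or \emph{fixed} to a stone in~$F$. Assume that free predecessors are learned and that, if both are fixed, their stones exhaust~$F$. Then the clause
\[
\{\negp_{t,c},r_c\}\cup\{\negr_l: l\in F\}\cup\{\negp_{u,l}: u\text{ is a predecessor fixed to }l\}
\]
has a regular tree-like resolution derivation of size $O(m^2)$. It resolves only on variables $p_{u,l}$ with $u$ free and on variables $r_l$ with $l\notin F\cup\{c\}$.
\end{lem}

\begin{proof}
Let $u,u'$ be the predecessors. The \emph{options} of a free predecessor are the stones other than~$c$, and the only option of a fixed one is its stone. There are three stages.

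First, for each pair $a,b$ of options, take the induction clause for $t,c,a,b$. If $a\notin F$, resolve it with $\Lambda_{u,a}$. If $b\notin F\cup\{a\}$, resolve with $\Lambda_{u',b}$. Second, if $u$ is free, then for each~$b$ resolve the vertex clause of~$u$ successively with $\Lambda_{u,c}$ and with the $m-1$ clauses obtained for~$b$. Third, if $u'$ is free, eliminate the literals $\negp_{u',b}$ in the same way. Every $l\in F$ is an option of some predecessor, so $\negr_l$ occurs in the result.
\end{proof}

When $F=\emptyset$ this derives $\Lambda_{t,c}$. Doing so three times makes $\Lambda_{t,c}$ available as a lemma~\cite{BK}. The first time, the results of stage one have input derivations. The second time they are used as leaves, so the results of stage two have input derivations. The third time those are used as leaves, so $\Lambda_{t,c}$ has an input derivation. All these lemmas have width at most~$4$, and we use no others.

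\subsection*{The skeleton}
Let $B_0=\emptyset$ and $B_s=\{\negp_{1,m},\negp_{s,m}\}$ for $s\ge1$. For $j<m$, define the \emph{side clause} $S_{s,j}=B_{s-1}\cup\{\negp_{s,j}\}$. For $1\le s\le N_0$, \emph{segment}~$s$ derives $B_{s-1}$ by resolving the vertex clause of~$s$ with
\[
B_s,\ S_{s,1},\ \ldots,\ S_{s,m-1}
\]
in turn. The derivations of these clauses are placed from left to right in this order. At the top, $B_{N_0}$ is obtained by deriving $\Lambda_{N_0,m}$ and resolving it with a sink clause.

We arrange that all vertices greater than $s+1$ are learned once $B_s$ has been derived. This is trivial for $s=N_0$. So fix~$s$, put $i=s+1$, and assume that all vertices greater than~$i$ are learned. We must derive the side clauses $S_{s,j}$, without resolving on any $p_{t,l}$ with $t\le s$, and learn vertex~$i$ while doing so.

We use two kinds of auxiliary clause. If $s=1$, let $K_j$ and all the $K_{j,k}$ be the sink clause $\negp_{1,j},\negr_j$. If $s>1$, obtain them by applying Lemma~\ref{lem:step} with $t=s-1$ and $c=m$, and then resolving with $\negp_{1,m},\negr_m$. The remaining parameters are as follows, where only actual predecessors of~$t$ are fixed and the other predecessors are free.
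\begin{itemize}
\item For $K_j$, take $F=\{j\}$ and fix $s$ to~$j$. This is used only after $i$ is learned.
\item For $K_{j,k}$, where $k\ne m$, take $F=\{j,k\}$, fix $s$ to~$j$, and fix $i$ to~$k$.
\end{itemize}
For every~$s$, these clauses contain $B_{s-1}\cup\{\negr_j\}$, and
\[
K_j\subseteq S_{s,j}\cup\{\negr_j\},\qquad
K_{j,k}\subseteq S_{s,j}\cup\{\negr_j,\negr_k,\negp_{i,k}\}.
\]

\subsection*{The side clauses}
If $i$ is already learned, derive $\Lambda_{s,j}$ by Lemma~\ref{lem:step} and resolve it with~$K_j$ on~$r_j$. This gives $S_{s,j}$ in size $O(m^2)$. Neither subderivation resolves on~$r_j$.

Suppose that $i$ is not yet learned. For each stone~$k$ we derive a clause~$E_k$ with
\[
\negr_k\in E_k\subseteq S_{s,j}\cup\{\negr_k,\negp_{i,k}\}.
\]
If $k=j$, let $E_k=K_{j,j}$. If $k=m$ and $s>1$, let $E_k$ be the sink clause $\negp_{1,m},\negr_m$. Otherwise apply Lemma~\ref{lem:step} with $t=s$, $c=j$ and $F=\{k\}$, fixing $i$ to~$k$ if it is a predecessor of~$s$, and resolve the result with $K_{j,k}$ on~$r_j$. This last case occurs for some~$k$, and then $S_{s,j}\subseteq E_k$. In every case the derivation is regular. It does not resolve on~$r_k$, or on any $p_{t,l}$ with $t\le i$.

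Now for each~$k$ carry out the next of the three derivations of $\Lambda_{i,k}$, and resolve it with $E_k$ on~$r_k$. Resolving the vertex clause of~$i$ with the $m$ results gives exactly $S_{s,j}$. This derivation is regular and has size $O(m^3)$.

Since $m\ge4$, the segment has at least three side clauses, and $i$ is learned after the third. Each segment therefore contributes size $O(m^3)$. This proves Theorem~\ref{thm:stone}.

\section{A self-referential Stone principle}\label{sec:self}

Fix $H\ge1$ and $W\ge2$, and let $q=6HW^2$. Write $[q]$ for $\{1,\ldots,q\}$. We describe the formula in terms of \emph{bits}. Each bit has its own \emph{block} of three propositional variables, and its value is their majority.

There is a \emph{cell} $v=(t,c)$ for each $0\le t<H$ and $c\in[W]$, and we call $t$ its \emph{layer}. Cell~$v$ has a bit~$a_v$, which says that the cell is \emph{active}. It also has a path of \emph{vertices} $0,1,\ldots,W$. Each inner vertex~$i$, $0<i<W$, has bits $z_{v,i,e,u}$ for $e\in\{1,2\}$ and $0<u<q$. We use the constants
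\[
z_{v,i,e,0}=1,\qquad z_{v,i,e,q}=0,\qquad a_{(H,c)}=0 .
\]
The number of propositional variables is
\[
n=3HW\bigl(1+2(W-1)(q-1)\bigr)\le q(q-1),
\]
and $n=\Theta(q^2)$.

The \emph{stones} are the pairs $j=(u_1,u_2)\in[q]^2$. An inner vertex~$i$ of cell~$v$ \emph{carries} stone~$j$ if
\[
P(v,i,j)\ :=\ \bigwedge_{e=1,2}\bigl(z_{v,i,e,u_e-1}\wedge\neg z_{v,i,e,u_e}\bigr)
\]
holds. Under any assignment, each inner vertex carries at least one stone.

Because stones are named by two digits, there are more stones than variables: $q^2\ge n+2$. Fix a map $j\mapsto r_j$ from the stones \emph{onto} the set consisting of the $n$ variables and the constants $0$ and~$1$. We call $r_j$ the \emph{color} of~$j$, and say that $j$ is red when $r_j$ is true. Fix two stones $\redst$ and $\whitest$ whose colors are the constants $1$ and~$0$. Vertex~$0$ always carries just $\redst$, and vertex~$W$ just $\whitest$. This defines $P(v,0,j)$ and $P(v,W,j)$ as constants.

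\begin{defi}
The constraints of $\Self(H,W)$ are the assertion $a_{(0,1)}$ and the implications
\begin{equation}\label{eq:link}
a_v\wedge P(v,i{-}1,j')\wedge r_{j'}\wedge P(v,i,j)\ \rightarrow\ r_j\vee a_{(t+1,i)}
\end{equation}
for all cells $v=(t,c)$, all $i\in[W]$, and all stones $j,j'$.

The variables of a constraint are those in the blocks of the bits it mentions, together with its nonconstant colors. There are at most $3\cdot10+2=32$ of them. For every assignment to these variables that violates the constraint, $\Self(H,W)$ contains the clause, in exactly these variables, that the assignment falsifies.
\end{defi}

Thus an active cell contains a Stone principle on a path. Its $i$-th induction step may fail only if the $i$-th cell of the next layer is active.

\begin{lem}\label{lem:narrow}
$\Self(H,W)$ has a resolution refutation of size $O(n^{5/2})$ and width $O(1)$.
\end{lem}

\begin{proof}
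We give a sequence of assertions ending in a contradiction. Each involves $O(1)$ variables, and follows logically from at most three constraints or earlier assertions. By the implicational completeness of resolution, each step can be carried out in constant size and width, deriving a subclause of each clause in the encoding of the assertion.

First, suppose we have $z_{u-1}\wedge\neg z_u\rightarrow\varphi$ for all $u\in[q]$, where $z_0=1$ and $z_q=0$. Then we obtain $\neg z_u\rightarrow\varphi$ for $u=1,\ldots,q$ in turn, and the last of these is~$\varphi$. Applying this to one digit and then to the other, we can derive $\varphi$ in $O(q^2)$ steps from the assertions $P(v,i,j)\rightarrow\varphi$ for all~$j$. The same is trivially true for $i=0$.

We derive $\neg a_v$ for all cells $v=(t,c)$ by downward induction on~$t$. Let $\varphi_{i,j}$ be the assertion $a_v\wedge P(v,i,j)\rightarrow r_j$. Each $\varphi_{0,j}$ is valid. From $\varphi_{i-1,j'}$, constraint~\eqref{eq:link} and $\neg a_{(t+1,i)}$ we get $P(v,i{-}1,j')\rightarrow\varphi_{i,j}$. The previous paragraph then gives $\varphi_{i,j}$. Finally, $\varphi_{W,\whitest}$ is $\neg a_v$.

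The assertion $\neg a_{(0,1)}$ contradicts the first constraint. The number of steps is $O(HW^2q^4)=O(q^5)=O(n^{5/2})$.
\end{proof}

\section{The lower bound}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $k,R\ge1$ and $H\ge 3WR\,2^{9k}$. Every pool or regWRTL refutation of $\Self(H,W)$ with fewer than $R$ restarts and lemma width at most~$k$ has size greater than $2^{W-3k-2}$.
\end{thm}

To deduce Theorem~\ref{thm:main}, let $\Gamma_n=\Self(3W^3,W)$, so that $n=\Theta(W^{10})$. Take $R=W$ and $k=\lfloor\frac19\log W\rfloor$. For large~$W$ we have $R>n^{1/11}$ and $k\ge\frac1{100}\log n$. Part~(b) follows, and part~(a) is Lemma~\ref{lem:narrow}.

We prove Theorem~\ref{thm:lower} by an adversary argument. Moving into the smaller subtree is the usual method for tree-like proofs~\cite{PI}. The use of variables that have been forgotten and cannot be queried again goes back to the lower bounds for regular resolution in~\cite{AJPU}. In a regular dag such variables stay unavailable. Here a lemma can make them available again, so the adversary must be able to recover each time it has used them.

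Suppose that there is a refutation as in the theorem with size $T\le2^{W-3k-2}$. In particular, $W\ge3k+2$.

\subsection*{Positions}
The adversary keeps a total assignment, which it revises as it goes.

\begin{defi}\label{def:position}
A \emph{position} consists of a total assignment~$\beta$, a set~$X$ of \emph{pinned} variables, and a \emph{route} $c_0,\ldots,c_t\in[W]$ with $c_0=1$ and $t<H$, such that under~$\beta$:
\begin{enumerate}
\item[(i)] The active cells are exactly $(0,c_0),\ldots,(t,c_t)$.
\item[(ii)] Every vertex carries exactly one stone.
\item[(iii)] For $s<t$, the stone on vertex~$i$ of cell $(s,c_s)$ is red if and only if $i<c_{s+1}$.
\item[(iv)] Every variable that is the color of a carried stone is pinned, and $|X|\le2k$.
\item[(v)] A block has at most one pinned variable. If it has one, its other two variables have the same value.
\end{enumerate}
The cell $(t,c_t)$ is the \emph{head}.
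\end{defi}

\begin{lem}\label{lem:head}
In a position, every constraint violated by~$\beta$ is an instance of~\eqref{eq:link} in which $v$ is the head.
\end{lem}

\begin{proof}
By~(i), $a_{(0,1)}$ holds, and so do the constraints of cells off the route. Let $v=(s,c_s)$ with $s<t$. If the hypothesis of~\eqref{eq:link} holds and $r_j$ is false, then $i=c_{s+1}$ by (ii) and~(iii). Hence $a_{(s+1,i)}$ holds.
\end{proof}

To \emph{set} a bit to~$b$ is to give the value~$b$ to all unpinned variables in its block. By~(v), the bit then has value~$b$, and (v) still holds. No pinned variable is changed. Conversely, by~(v), changing a pinned variable changes no bit. In this way the adversary controls bits and colors independently.

To \emph{put} the stone $(u_1,u_2)$ on an inner vertex~$i$ of~$v$ is to set $z_{v,i,e,u}$ to~$1$ for $u<u_e$ and to~$0$ for $u\ge u_e$. The vertex then carries this stone and no other.

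\subsection*{The walk}
The adversary walks backwards through the refutation from the final empty clause. It keeps a position and a set~$Q$ of variables, with the following invariant:
\begin{quote}
The current clause is false under~$\beta$, and all its variables are in~$Q$.
\end{quote}
The value of a variable is never changed while it is in~$Q$. A block is \emph{touched} if it meets~$Q$. A vertex is touched if the block of one of its own bits is touched. A cell~$v$ is touched if the block of~$a_v$ or one of its vertices is touched. So each member of~$Q$ touches one cell and at most one vertex.

At the start, $Q=X=\emptyset$, the route is just $c_0$, and all inner vertices carry $\whitest$.

If the current clause is the conclusion of an inference and equals one of the premises, the adversary moves to that premise. Any other inference is an instance of w-resolution, say with resolution variable~$x$. If $x\notin Q$, then $x$ is \emph{queried}: its value is settled as described next, and it is added to~$Q$. The adversary then moves to the premise on the side of the false literal of~$x$. This preserves the invariant.

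A query is \emph{free} if the block of~$x$ meets neither $Q$ nor~$X$. In that case the adversary first sets the bit of this block to its current value. Now $x$ can take either value without changing a bit or a pinned variable. The adversary chooses the value that leads into a smallest child subtree. If the query is not free, $x$ keeps its value.

At a leaf labeled with a clause of $\Self(H,W)$, the walk stops. At any other leaf, the adversary shrinks $Q$ to the at most $k$ variables of the lemma, and \emph{jumps} to an earlier occurrence of that clause. The jumps divide the walk into \emph{rounds}. Every move goes to an earlier node, so the walk must stop. We will revise the position so that it cannot stop.

The set $X$ will change only between rounds. This gives the following bound.

\begin{lem}\label{lem:few}
At all times, at most $W-2$ blocks are touched.
\end{lem}

\begin{proof}
At most $k$ blocks are touched when a round begins. A block that becomes touched during the round either is one of the at most $2k$ blocks that meet~$X$, or is first touched by a free query. Each free query at least halves the size of the current subtree, so a round has at most $\log T$ of them. The total is at most $3k+\log T\le W-2$.
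\end{proof}

Call a node \emph{shallow} if its distance from the root of its tree is less than~$9k$. A \emph{region} is a subtree whose root is at distance exactly~$9k$. A round that begins in a region stays in it. Each region is an interval in the order of the nodes, so the rounds that begin in a given region are consecutive.

A \emph{phase} is either one round that begins at a shallow node, or the whole sequence of rounds that begin in one region. We maintain the condition
\begin{equation}\label{eq:between}
\text{between phases, $|Q|\le k$ and the head is untouched.}
\end{equation}
It holds at the start. In the two cases below we assume that there is a layer beyond the head whenever one is needed. This is checked at the end.

\subsection*{The shallow case}
Suppose that the phase begins at a shallow node. Just before each query of a variable~$x$, the adversary extends the route.

Let $(t,c_t)$ be the head, which is untouched. By Lemma~\ref{lem:few}, some cell $(t{+}1,c)$ is untouched and does not contain~$x$. Put $\redst$ on the inner vertices $i<c$ of the head, and $\whitest$ on its other inner vertices. Set $a_{(t+1,c)}$ to~$1$, and let $c_{t+1}=c$. Only variables of untouched cells have changed, and the result is a position. Now answer the query. The new head is still untouched.

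So the head is untouched at every node visited in this phase. By Lemma~\ref{lem:head}, every initial clause that is false under~$\beta$ contains the variables of~$a_v$, where $v$ is the head. These are not in~$Q$, so the walk does not stop. Condition~\eqref{eq:between} holds after the jump.

\subsection*{The deep case}
Suppose that the phase begins in a region. The root of the region has $9k$ proper ancestors. By regularity, their resolution variables form a set~$Y$ of $9k$ variables, none of which is a resolution variable inside the region. Before the first round, the adversary makes three changes.

\emph{Step 1: release old stones.} On every untouched inner vertex, put $\redst$ if its present stone is red, and $\whitest$ otherwise. This preserves (i)--(v). At most $k$ vertices are touched, so at most $k$ variables are still colors of carried stones. Shrink $X$ to these variables.

\emph{Step 2: pin new variables.} The set $Y$ meets at least $3k$ blocks, and at most $2k$ blocks meet $Q\cup X$. Choose $y_1,\ldots,y_k\in Y$ from distinct blocks that do not meet $Q\cup X$. Set the bit of each of these blocks to its current value. Then add $y_1,\ldots,y_k$ to~$X$ and give them the value~$0$. No bit changes, and none of these variables was the color of a carried stone. So we still have a position.

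\emph{Step 3: lay the chain.} For $i=1,\ldots,k$, put a stone with color~$y_i$ on vertex~$i$ of the head. Put $\whitest$ on its remaining inner vertices. This is allowed because the head is untouched, and the result is a position.

Vertex~$0$ is now the only vertex of the head with a red stone. By Lemma~\ref{lem:head}, the only violated constraint is the instance of~\eqref{eq:link} for the head, for $i=1$, and for the stones on vertices $0$ and~$1$. All its clauses contain the variable~$y_1$.

During the phase the adversary does not extend the route. Answering queries changes no bit and no pinned variable, so the same constraint remains the only violated one. The variables $y_1,\ldots,y_k$ are not in~$Q$ at the beginning, and they are never queried in the region. Hence the walk does not stop during this phase, however many rounds the phase has.

It remains to restore~\eqref{eq:between} when the adversary jumps out of the region, since the head $(t,c_t)$ may now be touched. At this moment $|Q|\le k$. So there is a $c\le k+1$ such that the cell $(t{+}1,c)$ is untouched. Give $y_i$ the value~$1$ for $i<c$, and leave the other $y_i$ equal to~$0$. These variables are outside~$Q$. They are pinned, so no bit changes, and they are not colors of stones carried in other cells. The stone on vertex~$i$ of the head is now red exactly when $i<c$. Set $a_{(t+1,c)}$ to~$1$ and let $c_{t+1}=c$. This is a position with an untouched head, as required.

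\subsection*{Finishing the proof}
There are at most $R$ trees. Hence there are at most $R2^{9k}$ shallow nodes and at most $R2^{9k}$ regions, and each gives rise to at most one phase. By Lemma~\ref{lem:few}, at most $3(W-2)$ queries are answered in a round. Allowing for one pending query, a shallow phase calls for at most $3W-5$ extensions of the route. A deep phase calls for one. The total is at most
\[
R\,2^{9k}(3W-4)<H ,
\]
so the next layer always exists when it is needed.

The walk therefore never stops, which is impossible. This proves Theorem~\ref{thm:lower}, and with it Theorem~\ref{thm:main}.

\section{The pool refutation}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. The effective simulations of \cite{HBPvG,BHJ} add new variables to a formula, and branch on them to make room for the steps of a given refutation. We use variables of~$\Gamma$ instead, and pay for this by carrying their literals in the lemmas.

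Let $C_1,\ldots,C_S$ be a resolution refutation of~$\Gamma$ of width~$w$. We may assume that it contains no tautologies. Put $\ell=\lceil\log S\rceil$. If $\Gamma$ has fewer than $4\ell+2$ variables, it has a regular tree-like refutation of size $O(S^4)$ with no lemmas. So assume it has at least $4\ell+2$.

The initial clauses used in the refutation are unsatisfiable, and there are at most $S$ of them. Hence one of them, say~$A$, is falsified by at least a $1/S$ fraction of all assignments, and so $|A|\le\ell$. Choose a set~$Y$ of $\ell$ variables not occurring in~$A$. Let $U$ consist of $Y$ and the variables of~$A$, so that $|U|\le2\ell$. For an assignment $\alpha$ to~$U$, let $D_\alpha$ be the clause of all literals that $\alpha$ falsifies.

\subsection*{The lemmas}
For each $C_s$ not satisfied by~$\alpha$, we define a clause $C_s^\alpha\subseteq C_s\cup D_\alpha$. If $C_s$ is initial, let $C_s^\alpha=C_s$. Otherwise let $C_s$ be inferred from $C_f$ and $C_g$ with resolution variable~$x_s$.
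\begin{itemize}
\item If $x_s\in U$, then one premise, say $C_f$, is not satisfied by~$\alpha$. Let $C_s^\alpha=C_f^\alpha$.
\item If $x_s\notin U$, then neither premise is satisfied. If $x_s$ does not occur in one of $C_f^\alpha$ and $C_g^\alpha$, let $C_s^\alpha$ be that clause. Otherwise let $C_s^\alpha$ be their resolvent, and call the pair $(s,\alpha)$ \emph{proper}.
\end{itemize}
Each $C_s^\alpha$ is either initial or the resolvent belonging to a proper pair $(s',\alpha)$ with $s'\le s$. It is not a tautology, and its width is at most $w+2\ell$. Also $C_S^\alpha\subseteq D_\alpha$.

\subsection*{Learning the lemmas}
We build a tree~$M$ that ends with the clause~$A$ and derives all these resolvents on the way. Start with a complete binary tree that branches on the variables of~$Y$. Number its leaves $1,\ldots,2^\ell$ from left to right.

For each $s$ that belongs to a proper pair, choose a set $Z_s$ of $|U|$ variables and one more variable~$z_s$, all outside $U\cup\{x_s\}$. Replace leaf~$s$ by a complete binary tree that branches on~$Z_s$, and index the leaves of this tree by the assignments~$\alpha$. Label every node built so far with~$A$. All the inferences are valid degenerate inferences, since their resolution variables do not occur in~$A$.

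For each proper pair $(s,\alpha)$, replace the corresponding leaf by
\[
\frac{\dfrac{C_f^\alpha\qquad C_g^\alpha}{C_s^\alpha}\qquad A}{A}\,.
\]
The upper inference is resolution on~$x_s$. The lower one is degenerate resolution on~$z_s$, and it may conclude $A$ because $z_s$ does not occur in~$A$. The leaves $C_f^\alpha$ and $C_g^\alpha$ are initial or have been derived further to the left. The tree~$M$ is regular and does not resolve on the variables of~$A$. Its size is $O(2^\ell2^{|U|})=O(S^3)$.

\subsection*{Using the lemmas}
Take a complete decision tree on~$U$ that queries the variables of~$A$ first, ordered so that its leftmost branch falsifies~$A$. Replace the subtree at the leftmost node of depth~$|A|$ by~$M$. Every remaining leaf of the decision tree corresponds to an assignment~$\alpha$. Label it with $C_S^\alpha$, which is initial or has been derived in~$M$.

The root of~$M$ and these leaves are falsified by the assignments on their branches. Label the remaining nodes by degenerate resolution on the queried variables. By induction, each of their clauses is also falsified by the assignment on its branch, so the root receives the empty clause. The result is a pool refutation of size $O(S^3)$ and lemma width at most $w+2\ell$. This proves Theorem~\ref{thm:upper}.

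\end{document}
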